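# Filtering in Large-scale Networks Without Acknowledgements: Periodic Symmetries and the Bit Cost of Sensor Identities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear Gaussian system is observed by sensors under an i.i.d. schedule, and the estimator is not told which sensor sent which reading. We determine what this missing information is worth. We assume that the dynamics are invertible and not asymptotically stable, the noise covariances are positive definite, and the sensors are jointly detectable. Estimation with stochastically bounded error is possible exactly when a finite, computable group of time-periodic relabelings acts trivially on the non-stable dynamics. If this action has order $g$, the best asymptotic tracking probability is at least $1/g$, with equality for a distinguished initial covariance. Constant relabelings do not suffice to decide the question. When $g=1$ and competing explanations of the readings differ on the non-stable subspace, the optimal nonlinear filter merges in total variation with the Kalman filter that knows the senders. Finally, the conditional entropy of the sender types over $T$ steps, given the readings, is of order $T$, $\sqrt T$ or $\log T$, or is bounded. A rank computation decides which.

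## I. Introduction

### A. Background and Motivation

Filtering over an unreliable network is usually studied through a random Riccati equation [2], [3]. Kar, Sinopoli and Moura [1] let a random subset of $N$ sensors report at each time. Under a weak detectability condition, they show that the error covariance is stochastically bounded and converges in law to an invariant distribution $\mu^{\mathcal D}$.

In their model each reading comes with an acknowledgement identifying its sender. This is what keeps the conditional law of the state Gaussian. Since the same model treats bits as scarce, it is natural to ask two questions. Can the acknowledgements be dropped? How many bits do they carry beyond what the readings already reveal?

We answer both for invertible, non-stable dynamics with nondegenerate noise and a jointly detectable network. The only obstruction to anonymous tracking is a symmetry of the network, but this symmetry may have to vary periodically in time. The information in the acknowledgements has four possible orders of growth, in a pattern resembling Pólya's recurrence theorem.

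The closest earlier work we know is that of Lin, Lam, Wang and Shu [4], on a sensor whose packet losses are not observed. They show that instability makes the loss status identifiable as time grows. We use this idea that a growing state exposes the mode. Their setting compares an observation matrix with zero. In a network, magnitude alone does not identify the sender, and identification can fail altogether.

Several other lines of work are related.

- Stability with a random but known measurement equation is studied in [5].
- Unlabeled and homomorphic sensing [6], [7] recover a static vector from shuffled measurements, for generic sensing matrices.
- Adaptive filtering from unordered observations is treated in [8], and the Fisher information lost to unknown data association in [9].
- Comparing the output subspaces of different mode sequences is a standard device for noiseless switched systems [10], [11], and we borrow it. With noise, these subspaces do not settle the question, because the noise statistics can break their symmetries.

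To our knowledge, the symmetry criterion, the $1/g$ law and the entropy classification are new.

Section II formulates the problem and Section III states the results. Section IV constructs a stationary model of the anonymous data, and Section V establishes its properties. Section VI proves the theorems, and Section VII concludes.

### B. Notation

We write $\preceq$ for the semidefinite order and $X\gg0$ for positive definiteness. The letter $\kappa$ denotes finite positive constants that may change from line to line and do not depend on time. The relation $a_t\asymp b_t$ means $b_t/\kappa\le a_t\le\kappa b_t$ for large $t$.

For the $M\times M$ system matrix $A$, let $E$ be the real spectral subspace of the eigenvalues with $|z|\ge1$, and $E^u$ that of the eigenvalues with $|z|>1$. Along the invariant complements we decompose
$$x=x^++x^-=x^u+x^0,\qquad x^+\in E,\quad x^u\in E^u .$$
The restrictions of a matrix $B$ to $E$ and $E^u$ are $B^+$ and $B^u$. We call $B^+$ the *signature* of $B$.

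For invertible $A$, the Cayley–Hamilton theorem gives:

**(CH)** If $BA^kB'=0$ for $M$ consecutive integers $k$, then this holds for all $k\in\mathbb Z$.

## II. Problem Formulation

### A. System Model

The state $x(t)\in\mathbb R^M$ and the readings of sensors $n=1,\dots,N$ obey
$$x(t+1)=Ax(t)+w(t),\qquad y_n(t)=C_nx(t)+v_n(t).$$
Here $x(0)$, $w(t)$ and $v_n(t)$ are independent centered Gaussian vectors with covariances $P_0\succeq0$, $Q$ and $R_n\gg0$. We put $\Sigma_t=\operatorname{Cov}x(t)$. The sets of transmitting sensors are i.i.d. with an arbitrary law $\mathcal D$, independently of these vectors.

At each time the readings arrive in uniformly random order and without names. The *mode* $\sigma(t)$ is the list of the pairs $(C_n,R_n)$ of their senders, in that order. Sensors with identical pairs are thus of one type. The modes are i.i.d. on a finite set $\mathfrak M$, with probabilities $\lambda_i>0$.

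Let $C^i$ be the stack of the observation matrices of mode $i$, and $R^i$ its block diagonal noise covariance. The estimator receives
$$y(t)=C^{\sigma(t)}x(t)+v(t).$$
It also sees the *shape* of the mode, meaning the number and dimensions of the readings. We regard the shape as part of $y(t)$. The list of signatures in $\sigma(t)$ is denoted $\sigma^+(t)$, and $\sigma^u(t)$ is defined likewise.

Let $\mathcal C$ be the set of distinct matrices $C_n$, and let $\bar C$ be their stack. The following assumptions hold throughout.

**Assumption E.1.** $A$ is invertible, $E\ne\{0\}$, and $Q\gg0$.

**Assumption E.2.** Every sensor transmits with positive probability, and $(\bar C,A)$ is detectable.

Once permanently silent sensors are discarded, E.2 follows from the weak detectability of [1].

### B. Symmetries and Separation

Let $P_*\succeq Q$ be the stabilizing solution of
$$P=APA^\top+Q-AP\bar C^\top(\bar CP\bar C^\top+I)^{-1}\bar CPA^\top. \tag{1}$$
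Under E.1 and E.2, the iteration of the right side converges to $P_*$ from every positive semidefinite matrix [12].

**Definition 1 (Symmetry).** A symmetry is a sequence $(\pi_t)_{t\in\mathbb Z}$ of size-preserving permutations of $\mathcal C$ with two properties.

- **(G1)** For each $t$, replacing every pair $(C,R)$ in $\sigma(0)$ by $(\pi_tC,R)$ preserves the law of $\sigma(0)$.
- **(G2)** For all $s\ge r$ and $C,C'\in\mathcal C$,
$$(\pi_sC)A^{s-r}P_*(\pi_rC')^\top=CA^{s-r}P_*C'^\top .$$

The symmetries form a group $G$. Let $g$ be the number of distinct families $\big((\pi_tC)^+\big)_{t,C}$ with $\pi\in G$. Thus $g=1$ exactly when no symmetry changes a signature.

**Proposition 2.** The group $G$ is finite, and its elements have a common period $q$. It is determined by finitely many matrix identities.

*Proof.* Let $X\supset G$ consist of the sequences satisfying (G1), and (G2) for $s-r\le M$. Suppose $\pi,\tilde\pi\in X$ agree at times $s-M,\dots,s-1$, and put $\Delta=\pi_sC-\tilde\pi_sC$. Then $\Delta A^kP_*\bar C^\top=0$ for $1\le k\le M$. By (CH) this also holds for $k=0$. Hence $\Delta P_*\Delta^\top=0$, and $\Delta=0$.

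The same argument runs backwards in time, so $M$ consecutive terms determine an element of $X$. Thus $X$ is finite. The shift permutes $X$, which gives a common period $q$.

The set $X$ can be listed as the bi-infinite paths of a finite graph. For a $q$-periodic sequence, Cayley–Hamilton applied to $A^q$ reduces (G2) to lags below $qM$. ∎

**Definition 3 (Separation index).** Put $r(B)=\operatorname{rank}B^+$ if the sequence $(BA^k)_{k\ge0}$ is bounded, and $r(B)=\infty$ otherwise. The separation index is
$$d=\min\{r(C^i-C^j):\ i\ne j\text{ modes of the same shape}\},$$
with $\min\emptyset=\infty$.

In particular, $d\ge1$ says that the signature list determines the mode.

### C. Performance Measures

Let $\mathcal Y_t=(y(0),\dots,y(t-1))$, and define
$$p_t(K)=\sup_{\hat x}\mathbb P\big(\|x(t)-\hat x(\mathcal Y_t)\|\le K\big).$$
The lower and upper *tracking probabilities* are
$$p^-=\lim_{K\to\infty}\liminf_{t\to\infty}p_t(K),\qquad p^+=\lim_{K\to\infty}\limsup_{t\to\infty}p_t(K).$$
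As in [1], an error sequence is *stochastically bounded* if it is tight. This forces $p^-=1$.

The information carried by the acknowledgements is the conditional entropy
$$H_T=H\big(\sigma(0),\dots,\sigma(T-1)\mid\mathcal Y_T\big).$$
Suppose a gateway sees both modes and readings, and appends a prefix code from which the estimator must recover all $T$ modes. Up to one bit, $H_T$ is the least expected length of that code.

## III. Main Results: The Value of Acknowledgements

The first result says when tracking survives anonymity.

**Theorem 4.** Let E.1 and E.2 hold.

1. For every $P_0$ we have $p^-\ge1/g$. If $g=1$, there is an estimator based on $\mathcal Y_t$ whose error is stochastically bounded.
2. If $P_0=P_*$, then $p^-=p^+=1/g$.
3. If $g>1$, then $p^+<1$ for every $P_0$. Hence no estimator has stochastically bounded error.

The upper bounds remain valid for estimators that see all past and future readings.

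The second result says when the senders themselves can be identified. Let $\nu_t$ be the conditional law of $x(t)$ given $\mathcal Y_t$. Let $\nu^{\rm ack}_t$ be its conditional law when the past modes are also given. The latter is the Gaussian law computed by the Kalman filter, with covariance $P(t)$.

**Theorem 5.** Let E.1 and E.2 hold. The mode $\sigma(t-1)$ can be recovered from $\mathcal Y_t$ with probability tending to one if and only if $g=1$ and $d\ge1$. In that case
$$\mathbb E\,\|\nu_t-\nu_t^{\rm ack}\|_{TV}\longrightarrow0,$$
and the covariance $P(t)$ of the approximating Gaussian converges in law to $\mu^{\mathcal D}$.

The third result counts the bits.

**Theorem 6.** Let E.1 and E.2 hold. For every $P_0$,
$$H_T\asymp T\ \ (d=0),\qquad H_T\asymp\sqrt T\ \ (d=1),\qquad H_T\asymp\log T\ \ (d=2),$$
and $\sup_TH_T<\infty$ if $d\ge3$.

**Discussions.** Condition (G1) forces $g=1$ if different matrices in $\mathcal C$ are used with different mean frequencies. This holds for almost every $\mathcal D$ in the simplex of schedules. It also forces $g=1$ if the $R_n$ are pairwise distinct. In such cases a single anonymous scalar reading per step can track a state of any dimension.

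*Example: a random walk.* Let $A=I$, and let exactly one sensor report at each time. Suppose there are at least two sensors, each has $m$ rows, and all differences $C_n-C_{n'}$ have rank $m$. Then $d=m$. The acknowledgements carry order $\sqrt T$ bits for scalar readings, order $\log T$ bits for two-dimensional readings, and boundedly many bits in dimension three or more.

*Example: noise can break a symmetry.* Let $A=I_2$. Two equally likely sensors, reporting one at a time, read the two coordinates with unit noise. If $Q=I$, the constant swap is a symmetry and $g=2$. If $Q=\operatorname{diag}(1,2)$, the swap violates (G2) at lag zero, and $g=1$.

*Example: a symmetry that is only periodic.* Let $A=\operatorname{diag}(2,-2)$ and $Q=I$. Take three equally likely sensors with unit noise, reporting one at a time:
$$C_n=(\cos\theta_n,\ \sin\theta_n),\qquad \theta_n=45^\circ+n\cdot120^\circ,\qquad n\in\mathbb Z/3 .$$
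Each sensor alone makes the system observable, so the schedule is weakly detectable. Since $\bar C^\top\bar C=\frac32I$, the matrix $P_*$ is scalar. Moreover,
$$C_nA^kC_m^\top=2^k\cos\big(\theta_n-(-1)^k\theta_m\big).$$
For $k=1$ this number determines $n+m$ modulo 3. So (G2) forces $\pi_t(n)=n+(-1)^ta$ for some $a\in\mathbb Z/3$, and these three sequences are indeed symmetries. The identity is the only constant symmetry. Yet $g=3$, and tracking is impossible.

## IV. Stationary Formulation

### A. Growth of the State

Put $\psi_t(B)=\det(I+B\Sigma_tB^\top)^{-1/2}$.

**Lemma 7.** Fix a matrix $B$, and let $t\ge1$.

1. If $r(B)<\infty$, then $\psi_t(B)\asymp t^{-r(B)/2}$. If $r(B)=\infty$, then $\psi_t(B)\le\kappa t^{-3/2}$.
2. If $B^+\ne0$, then $\mathbb P(\|Bx(t)\|\le K)\le\kappa Kt^{-1/2}$ for all $K$. If $B^u\neq0$, the bound improves to $\kappa Ke^{-t/\kappa}$.

*Proof.* Let $\Gamma_t=\sum_{k<t}BA^k(BA^k)^\top$. Then $\Gamma_t/\kappa\preceq B\Sigma_tB^\top\preceq\kappa\Gamma_{t+1}$.

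Suppose $BA^k$ is bounded. Up to an exponentially small term it equals $\sum_{|z|=1}z^kB\Pi_z$, where the $\Pi_z$ are the spectral projections of $A$. Summing geometric series gives
$$\Gamma_t=t\sum_{|z|=1}B\Pi_z(B\Pi_z)^*+O(1).$$
The matrix multiplying $t$ has range $B(E)$. So $r(B)$ eigenvalues of $\Gamma_t$ are of order $t$, and the others are bounded.

Otherwise $BA^k=\rho^kk^p(U_k+o(1))$, where either $\rho>1$, or $\rho=1$ and $p\ge1$. Here $U_k$ is a nonzero trigonometric sum with at most $M$ frequencies. By invertibility of the Vandermonde matrix, $\sum_{j=k}^{k+M-1}\|U_j\|^2$ is bounded below. Hence $\|\Gamma_t\|\ge t^3/\kappa$. The growth is exponential when $\rho>1$, which is the case if $B^u\ne0$.

This proves part 1. For part 2, bound the density of $Bx(t)$ in its direction of largest variance. ∎

### B. Estimation from Signatures

Form a word $\gamma=(\gamma(0),\dots,\gamma(\ell-1))$ of modes as follows: for each $C\in\mathcal C$, repeat $M$ times a mode containing $C$. By (CH) and detectability, the map
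$$\xi\longmapsto\big(C^{\gamma(s)}A^s\xi\big)_{0\le s<\ell}$$
is injective on $E$. Fix a left inverse $\Phi$ with values in $E$.

Consider the latest block $[a,a+\ell)\subset[0,t)$ on which $\sigma^+$ spells $\gamma^+$. Define
$$\alpha(t)=t-a,\qquad \tilde x(t)=A^{\alpha(t)}\Phi\, y_{[a,a+\ell)} .$$
If there is no such block, put $\alpha(t)=t$ and $\tilde x(t)=0$. Write $\|e\|_\sigma=\mathbb E[\|e\|^2\mid\sigma]^{1/2}$, conditioning on the whole mode sequence.

**Lemma 8.** We have $\mathbb P(\alpha(t)>k)\le\kappa e^{-k/\kappa}$. Given $\sigma$, the error $e(t)=x(t)-\tilde x(t)$ is centered Gaussian. For a constant $\beta>1$,
$$\|e(t)\|_\sigma\le\kappa\beta^{\alpha(t)},\qquad \|e^0(t)\|_\sigma\le\kappa(1+\alpha(t))^M .$$
In particular, $e(t)$ and $P(t)$ are stochastically bounded.

*Proof.* Disjoint blocks spell $\gamma$ independently with a fixed positive probability. This gives the tail bound. The vector $x(a)-\Phi y_{[a,a+\ell)}$ is linear in $x^-(a)$ and the noises of the block, so its conditional covariance is uniformly bounded. Now propagate it for $\alpha(t)$ steps. On the complement of $E^u$, the norm of $A^k$ is at most $\kappa(1+k)^{M-1}$. If there is no block, propagate $x(0)$ instead. ∎

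### C. The Stationary Model

For a word $i$ on a finite interval $J$, put
$$V_J(i)=\big\{(C^{i(s)}A^s\xi)_{s\in J}:\xi\in E\big\}.$$
This subspace depends only on the signatures. Since $AE=E$, it is unchanged when word and interval are translated together.

Let $Z_J$ consist of three items: the shapes on $J$, the subspace $V_J(\sigma)$, and the orthogonal projection of $y_J$ onto $V_J(\sigma)^\perp$. It determines $Z_{J'}$ for every subinterval $J'$.

If $J$ starts at time $a$, then $Z_J$ does not depend on $x^+(a)$. It is a function of $x^-(a)$ and of the modes and noises on $J$. We can therefore define a *stationary model* by taking two-sided i.i.d. modes and noises and setting
$$x^-(a)=\sum_{k\ge0}A^kw^-(a-1-k).$$
In this model $(\sigma,Z)$ is a shift-equivariant function of an i.i.d. sequence. Given $\sigma_J=i$, the projection in $Z_J$ is centered Gaussian on $V_J(i)^\perp$, with a nonsingular covariance $\Lambda_J(i)$.

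**Lemma 9.** Fix $L$, and let $J_t=[t-L,t-1]$. In the original model, some function of $\mathcal Y_t$ equals $Z_{J_t}$ with probability tending to one. The law of $(\sigma_{J_t},Z_{J_t})$ converges in total variation to its stationary version.

*Proof.* Condition on $\sigma_{J_t}=i$, and let $j$ be a word with the same shapes. The projection of $y_{J_t}$ onto $V_{J_t}(j)^\perp$ is $Bx(t-L)$ plus a noise of fixed law. Here $B^+=0$ exactly when $V_{J_t}(i)\subset V_{J_t}(j)$.

By Lemma 7, with probability tending to one, the words $j$ with $\operatorname{dist}(y_{J_t},V_{J_t}(j))\le t^{1/4}$ are exactly those for which this inclusion holds. Among them, choose one whose subspace has least dimension. That subspace is $V_{J_t}(i)$, which yields $Z_{J_t}$.

The second claim follows from the convergence of $\operatorname{Cov}x^-(t)$, since the Gaussian laws involved are nondegenerate. ∎

## V. Properties of the Stationary Model

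### A. What the Subspaces Reveal

For $S\in GL(E)$, put $S_s=A^sSA^{-s}$. Let $\mathcal C^+$ be the set of signatures. Let $\mathcal S$ consist of those $S$ for which $B\mapsto BS_s$ permutes $\mathcal C^+$ for every $s\in\mathbb Z$. We write $\sigma^+S$ for the sequence obtained by applying $S_s$ to every signature in $\sigma^+(s)$.

**Lemma 10.**

1. The set $\mathcal S$ is finite. For $S\in\mathcal S$, the sequence $S_s$ is periodic, and the permutations it induces determine $S$.
2. Almost surely the following holds. If a mode sequence $\tau$ on the negative times has the same shapes and the same subspaces $V_J$ as $\sigma$, then $\tau^+=\sigma^+S$ for some $S\in\mathcal S$.

*Proof.* For $B\in\mathcal C^+$ we have $BA^kS_s=(BS_{s+k})A^k$. By detectability, $S_s$ is therefore determined by the maps $B\mapsto BS_{s+k}$ for $0\le k<M$.

Suppose that $S_s$ maps $\mathcal C^+$ into itself for all sufficiently negative $s$. Then $S_s$ takes finitely many values as $s\to-\infty$. Two values coincide, so the whole sequence is periodic and $S\in\mathcal S$. These two observations also prove part 1.

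For part 2, almost surely some interval $J=[-L,-1]$ contains an occurrence of $\gamma$ in $\sigma$. Then $V_J(\sigma)=V_J(\tau)$ has dimension $\dim E$. So there is a unique $S\in GL(E)$ with
$$C^{\tau(s)}A^s\xi=C^{\sigma(s)}A^sS\xi\qquad(s\in J,\ \xi\in E).$$
By uniqueness, the same $S$ works on all longer intervals. Thus $\tau^+=\sigma^+S$. Being determined by two finite words, $S$ lies in a fixed countable set.

Fix $S\notin\mathcal S$ in this set. At infinitely many negative times $s$, the map $S_s$ sends some signature outside $\mathcal C^+$. At each such time, $\sigma(s)$ contains that signature with probability at least $\min_i\lambda_i$, independently over $s$. Almost surely this happens at least once, which excludes $S$. ∎

### B. What the Noise Reveals

The next lemma is the main step. It turns a statistical ambiguity into an algebraic symmetry.

**Lemma 11.** Let $S\in\mathcal S$, and suppose that $(\sigma^+S,Z)$ and $(\sigma^+,Z)$ have the same law. Then there is $\pi\in G$ with $(\pi_sC)^+=C^+S_s$ for all $s$ and $C$.

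*Proof.* **Step 1: a coupling.** Given the signatures on $J$, the projection in $Z_J$ is a finite mixture of Gaussians. The law of such a mixture determines its components and weights [13]. Hence $(\sigma_J^+S,\Lambda_J(\sigma))$ and $(\sigma_J^+,\Lambda_J(\sigma))$ have the same law.

We may therefore couple two mode words on $J=[0,n]$, each with the i.i.d. law, so that
$$\tau^+=\sigma^+S,\qquad \Lambda_J(\tau)=\Lambda_J(\sigma).$$
These relations pass to subintervals. By compactness, there is a coupling of infinite sequences $(\sigma(s),\tau(s))_{s\ge0}$ satisfying them for every $J\subset[0,\infty)$.

**Step 2: two ordinary systems.** Choose a word $\gamma'$ such that the event
$$\mathcal E_0=\{\sigma_{[0,\ell)}=\gamma,\ \tau_{[0,\ell)}=\gamma'\}$$
has positive probability. Run the state equation from $x^+(0)=0$ and stationary $x^-(0)$. Let $y^\gamma$ and $y^{\gamma'}$ be readings on $[0,\ell)$ generated with these two words. For $s\ge\ell$ put
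$$X(s)=x(s)-A^s\Phi y^\gamma,\qquad X'(s)=x(s)-A^sS^{-1}\Phi y^{\gamma'}.$$
Both processes solve the state equation, with values at time $\ell$ that are independent of the later noises. Their covariances $\Xi_s$ and $\Xi'_s$ are at least $Q$.

Fix a pair of sequences in $\mathcal E_0$. The linear function
$$y\longmapsto y(s)-C^{\sigma(s)}A^s\Phi y_{[0,\ell)}$$
vanishes on $V_{[0,s]}(\sigma)=V_{[0,s]}(\tau)$. For readings generated by $\sigma$ it equals $C^{\sigma(s)}X(s)+v(s)$. For readings generated by $\tau$ it equals $C^{\tau(s)}X'(s)+v(s)$. The equality of the $\Lambda_J$ therefore gives, for $s\ge r\ge\ell$,
$$C^{\sigma(s)}A^{s-r}\Xi_r(C^{\sigma(r)})^\top+\delta_{sr}R^{\sigma(s)}
=C^{\tau(s)}A^{s-r}\Xi'_r(C^{\tau(r)})^\top+\delta_{sr}R^{\tau(s)}. \tag{2}$$

**Step 3: the permutations.** The span of the columns of $A^{-k}\Xi_k\bar C^\top$ over $k\ge r$ decreases with $r$. So it equals a fixed subspace $U$ for all $r\ge r_0$, for some $r_0\ge\ell$. Define $U'$ from $\Xi'$ in the same way, enlarging $r_0$ if necessary.

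Almost surely, the columns of $A^{-k}\Xi_k(C^{\sigma(k)})^\top$ for $k\ge r_0$ span $U$. Indeed, only countably many subspaces can arise as this span. For each proper one, there are infinitely many independent chances, each at least $\min_i\lambda_i$, of drawing a column outside it. The same holds for $\tau$ and $U'$.

We can thus fix $r_1$ and an event $\mathcal E\subset\mathcal E_0$ of positive probability that prescribes both sequences on $[0,r_1]$, such that
$$D=\big[A^{-k}\Xi_k(C^{\sigma(k)})^\top\big]_{r_0\le k\le r_1},\qquad
D'=\big[A^{-k}\Xi'_k(C^{\tau(k)})^\top\big]_{r_0\le k\le r_1}$$
have ranges $U$ and $U'$. On $\mathcal E$, equation (2) gives
$$C^{\sigma(s)}A^sD=C^{\tau(s)}A^sD'\qquad(s>r_1). \tag{3}$$

The map $C\mapsto CA^sD$ is injective on $\mathcal C$. To see this, let $\Delta$ be a difference of two elements with $\Delta A^sD=0$. The columns of $A^{-s}\Xi_s\Delta^\top$ lie in $U$, so $\Delta\Xi_s\Delta^\top=0$, and $\Delta=0$. The map $C\mapsto CA^sD'$ is injective for the same reason.

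An i.i.d. sequence has a trivial tail. By backward martingale convergence, the law of $(\sigma(k))_{k\ge s}$ given $\mathcal E$ approaches its unconditional law in total variation as $s\to\infty$. The same holds for $\tau$. In particular, there is $s_0>r_1$ such that, for $s>r\ge s_0$, every pair of modes occurs as $(\sigma(r),\sigma(s))$ with positive probability on $\mathcal E$.

For $s\ge s_0$, equation (3) now defines a permutation $\pi_s$ of $\mathcal C$ by
$$CA^sD=(\pi_sC)A^sD'.$$
On $\mathcal E$, it carries the matrices of $\sigma(s)$ to those of $\tau(s)$, position by position. Consequently $(\pi_sC)^+=C^+S_s$.

Let $\bar C_s=\Pi_s\bar C$ be the stack with each block $C$ replaced by $\pi_sC$, where $\Pi_s$ is a permutation matrix. We have $\bar CA^sD=\bar C_sA^sD'$. By (2),
$$\bar CA^{s-r}\Xi_r\bar C^\top=\bar C_sA^{s-r}\Xi'_r\bar C_r^\top\qquad(s>r\ge s_0). \tag{4}$$

**Step 4: lag zero.** Two sensors may never report together, so (4) for $s=r$ needs an argument. Write
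$$A^{-r}\Xi_r\bar C^\top=Da,\qquad A^{-r}\Xi'_r\bar C_r^\top=D'a' .$$
For $s>r$, equation (4) gives
$$\bar CA^sDa=\bar C_sA^sD'a'=\bar CA^sDa'.$$
By (CH), the two outer terms also agree at $s=r$. The second equality holds at $s=r$ by the definition of $\pi_r$. This proves (4) for $s=r$.

Equation (2) now gives $R^{\sigma(s)}=R^{\tau(s)}$. Hence $\tau(s)=\pi_s\sigma(s)$ on $\mathcal E$. The conditional laws of $\sigma(s)$ and $\tau(s)$ both tend to $\lambda$, and there are only finitely many permutations. So $\pi_s$ satisfies (G1) for all large $s$.

**Step 5: passage to $P_*$.** Let $\eta(s)$ be an independent standard Gaussian white noise. By (4), now valid for $s\ge r$, the processes
$$\bar CX(s)+\eta(s)\quad\text{and}\quad\Pi_s\big(\bar CX'(s)+\eta(s)\big),\qquad s\ge s_0,$$
have the same law. Compare their conditional covariances between times $s\ge r$, given the values before $r$. This yields
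$$\bar CA^{s-r}P_r\bar C^\top=\bar C_sA^{s-r}P'_r\bar C_r^\top,$$
where $P_r$ and $P'_r$ are the iterates of (1) started from $\Xi_{s_0}$ and $\Xi'_{s_0}$. Both tend to $P_*$.

Choose multiples $n_k\to\infty$ of the period of $S_s$ such that $\pi_{n_k+s}$ is eventually constant in $k$, for each $s\in\mathbb Z$. The limit sequence satisfies (G1) and (G2), and acts on signatures as required. ∎

### C. Guessing the Signatures

**Lemma 12.** In the original model, for each fixed $k$, the block $\sigma^+_{[t-k,t-1]}$ can be guessed from $\mathcal Y_t$ with success probability at least $1/g-o(1)$.

*Proof.* We first work in the stationary model. Let $\mathcal S_1$ be the set of $S\in\mathcal S$ satisfying the hypothesis of Lemma 11. Lemmas 10 and 11 give $|\mathcal S_1|\le g$.

All the processes $(\sigma^+S,Z)$ with $S\in\mathcal S$ are stationary and ergodic under the shift by a common period. For $S\notin\mathcal S_1$, the law differs from that of $(\sigma^+,Z)$. Birkhoff's theorem then provides a measurable set $\Omega_1$ of paths on the negative times such that, almost surely,
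$$(\sigma^+,Z)\in\Omega_1,\qquad(\sigma^+S,Z)\notin\Omega_1\quad\text{for all }S\in\mathcal S\setminus\mathcal S_1 .$$

Let $Z_{<0}$ be the family of all $Z_J$ on negative times. Given $Z_{<0}$, draw a conditionally independent copy $\tau$ of the past modes. By Lemma 10, $\tau^+=\sigma^+S$ for some $S\in\mathcal S$. Since $(\tau^+,Z)\in\Omega_1$ almost surely, we have $S\in\mathcal S_1$. By Fubini's theorem, the conditional law of the past signatures is carried by at most $g$ sequences.

The best guess of the last $k$ signature lists from $Z_{<0}$ therefore succeeds with probability at least $1/g$. By martingale convergence, a guess from $Z_{[-L,-1]}$ comes arbitrarily close to this when $L$ is large. Lemma 9 transfers that guess to the original model. ∎

## VI. Theorems 4, 5, 6: Proofs

### A. Proof of Theorem 4

**Part 1.** Guess the last $k$ signature lists by Lemma 12, and use the guess in the estimator of Section IV-B. For $t>k$, if the guess is right and $\alpha(t)\le k$, the output is $\tilde x(t)$. Hence
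$$p_t(K)\ge 1/g-o(1)-\mathbb P(\alpha(t)>k)-\mathbb P(\|e(t)\|>K).$$
Lemma 8 gives $p^-\ge1/g$.

If $g=1$, use instead the most probable value of each $\sigma^+(s)$, $s<t$, given $\mathcal Y_t$. For every fixed $k$, the last $k$ of these guesses are all correct with probability tending to one. The resulting single estimator equals $\tilde x(t)$ with probability tending to one, so its error is tight.

**Part 2.** Let $P_0=P_*$ and $\pi\in G$, with permutation matrices $\Pi_s$ as above. Put $F_k=\bar CA^kP_*\bar C^\top$, and let $\eta$ be an independent standard white noise. The Kalman filter for $\bar Cx+\eta$ is then time invariant, and
$$\bar Cx(s)+\eta(s)=\varepsilon(s)+\sum_{0\le r<s}F_{s-r}(I+F_0)^{-1}\varepsilon(r),$$
with independent innovations $\varepsilon(r)\sim N(0,I+F_0)$.

Condition (G2) says that $\Pi_sF_{s-r}\Pi_r^\top=F_{s-r}$. So multiplying the left side by $\Pi_s$ amounts to replacing each $\varepsilon(r)$ by $\Pi_r\varepsilon(r)$, which preserves the law. Subtracting the covariance of $\eta$, we find that the arrays
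$$u(s,C)=Cx(s),\qquad u^\pi(s,C)=(\pi_sC)x(s)$$
have the same law.

The readings are the same function of $(u,\sigma,v)$ as of $(u^\pi,\pi^{-1}\sigma,v)$. By (G1), these triples have the same law. Hence
$$(y,u^\pi)\overset{d}{=}(y,u). \tag{5}$$

Choose symmetries $\pi^1=\mathrm{id},\pi^2,\dots,\pi^g$ with distinct signature families. Let $U_j$ be the restriction of $u^{\pi^j}$ to the times $t\le s<t+q$. By periodicity, for $j\ne k$ some block of $U_j-U_k$ is $\Delta x(s)$ with $\Delta^+\ne0$. Lemma 7 shows that $\|U_j-U_k\|\to\infty$ in probability.

Let $\hat x$ be any function of all the readings, and put $\hat U=(CA^{s-t}\hat x)_{s,C}$. Given $K$ and $\epsilon>0$, there is $K'$, independent of $t$ and $\hat x$, such that
$$\mathbb P(\|\hat x-x(t)\|\le K)\le\mathbb P(\|\hat U-U_1\|\le K')+\epsilon .$$
By (5), the $g$ events $\{\|\hat U-U_j\|\le K'\}$ have equal probability. Their pairwise intersections have probability $o(1)$, uniformly in $\hat x$. Thus $p^+\le1/g$, and part 1 gives equality.

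**Part 3.** Given $\sigma(0)$, the pair $(y(0),x(1))$ is a nondegenerate Gaussian vector for every $P_0$. The conditional law of the later variables does not involve $P_0$. So the joint laws of $\big(y,(x(t))_{t\ge1}\big)$ for different $P_0$ are mutually absolutely continuous.

Consequently, failure events of sufficiently small probability under $P_0$ have small probability under $P_*$. If $p^+=1$ for some $P_0$, then $p^+=1$ for $P_*$, and part 2 forces $g=1$. ∎

### B. Proof of Theorem 6

**Lower bound.** Given the state trajectory, the pairs $(\sigma(t),y(t))$ are independent. Therefore
$$H_T\ge\sum_{t<T}H\big(\sigma(t)\mid y(t),x(t)\big).$$
Let $i\ne j$ be modes of the same shape, and put $\Delta=C^i-C^j$. Given $x(t)$ and $\sigma(t)\in\{i,j\}$, the entropy of the mode given $y(t)$ is a positive continuous function of $\Delta x(t)$. Hence
$$H\big(\sigma(t)\mid y(t),x(t)\big)\ge\kappa^{-1}\,\mathbb P(\|\Delta x(t)\|\le1)\ge\kappa^{-1}\psi_t(\Delta). \tag{6}$$
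The last step follows by diagonalizing the covariance of $\Delta x(t)$. Lemma 7 now gives the three lower bounds.

For $d=0$ the upper bound is trivial. Assume from now on that $d\ge1$, and that some two modes share a shape, since otherwise $H_T=0$. Let $\psi_t$ be the maximum of $\psi_t(C^i-C^j)$ over such pairs. By Lemma 7, it suffices to prove
$$H_T\le\kappa+\kappa\sum_{t<T}\psi_t. \tag{7}$$

**Step 1: a one-step entropy bound.** Let $\check x$ be an estimate of $x(t)$ that is linear in the readings once $\sigma$ is given. Put
$$b=\|\check x-x(t)\|_\sigma,\qquad \varrho=\|v(t)\|+\max_j\|C^j\|\,\|\check x-x(t)\| .$$
For the true mode, $\|y(t)-C^{\sigma(t)}\check x\|\le\varrho$. For any other mode $j$ of the same shape, with $\Delta_j=C^{\sigma(t)}-C^j$,
$$\|y(t)-C^j\check x\|\ge\|\Delta_jx(t)\|-\varrho. \tag{8}$$

Assign to the modes of the observed shape the probabilities $\omega(j)\propto\exp(-\|y(t)-C^j\check x\|)$. For every $p\ge1$,
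$$-\log\omega(\sigma(t))\le\sum_{j\ne\sigma(t)}\log\big(1+e^{2\varrho-\|\Delta_jx(t)\|}\big)\le\kappa_p\sum_{j\ne\sigma(t)}\frac{(1+\varrho)^{p+1}}{(1+\|\Delta_jx(t)\|)^{p}} .$$
To check the last inequality, treat the cases $\|\Delta_jx(t)\|\ge4\varrho$ and $\|\Delta_jx(t)\|<4\varrho$ separately. Take $p=2m$, where $m$ is the largest number of rows of any $C^i$.

Condition on $\sigma$. In an orthonormal basis, write $\Delta_jx(t)=(a_k\zeta_k)_k$, with $a_k\ge0$ and $\zeta$ standard Gaussian. Gaussian regression on $\zeta$ gives
$$\mathbb E\big[(1+\varrho)^{p+1}\mid\zeta,\sigma\big]\le\kappa(1+b)^{p+1}(1+\|\zeta\|)^{p+1}.$$
The last factor can be absorbed into the Gaussian density. We also have
$$(1+\|\Delta_jx(t)\|)^{-p}\le\prod_k(1+a_k|\zeta_k|)^{-2},\qquad
\int_{\mathbb R}\frac{e^{-z^2/4}\,dz}{(1+a|z|)^2}\le\frac{\kappa}{\sqrt{1+a^2}} .$$
It follows that
$$\mathbb E\big[-\log\omega(\sigma(t))\mid\sigma\big]\le\kappa(1+b)^{p+1}\psi_t. \tag{9}$$
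Recall that a conditional entropy is at most the expected logarithmic loss of any distribution computed from the conditioning variables.

Suppose $E^u=\{0\}$, and take $\check x=\tilde x(t)$. By Lemma 8, all moments of $b$ are bounded uniformly in $t$. The chain rule and (9) then give (7).

In general, outages make the moments of $b$ unbounded. The remaining steps overcome this by estimating $x^u(t)$ from the future.

**Step 2: the lists $\sigma^u$ cost boundedly many bits.** Let $\Phi^u$ be a left inverse, with values in $E^u$, of the map of Section IV-B restricted to $E^u$. If $\sigma^u$ spells $\gamma^u$ on $[a,a+\ell)$, then
$$\big\|\Phi^uy_{[a,a+\ell)}-x^u(a)\big\|_\sigma\le\kappa(1+a)^M, \tag{10}$$
because $x^0$ grows polynomially.

Propagate this estimate from the latest such block before time $t$, using zero if there is none. We obtain an estimate $\check x$, computed from the past $\sigma^u$ and the past readings, with $b\le\kappa\beta^{\alpha'}(1+t)^M$. Here the age $\alpha'$ of the block has a uniformly geometric tail.

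Select the mode $j$ of the observed shape that minimizes $\|y(t)-C^j\check x\|$. By (8), an error in $\sigma^u(t)$ requires $\|\Delta x(t)\|\le2\varrho$ for one of finitely many $\Delta$ with $\Delta^u\ne0$.

For every $\epsilon>0$, we have $\varrho\le e^{\epsilon t}$ except with exponentially small probability. Taking $\epsilon$ small, Lemma 7 shows that the error probability is exponentially small. Fano's inequality and the chain rule give
$$H\big(\sigma^u_{[0,T)}\mid\mathcal Y_T\big)\le\kappa .$$
Therefore $H_T\le\kappa+\sum_{t<T}h_t$, where
$$h_t=H\big(\sigma(t)\mid\sigma_{[0,t)},\ \sigma^u_{[0,T)},\ \mathcal Y_T\big).$$

**Step 3: times with enough future.** Put $n_t=\lceil K\log(t+2)\rceil$ for a large constant $K$, and suppose $t+2n_t\le T$. Let $\mathcal F_t$ be the event that $\sigma^u$ spells $\gamma^u$ on some block inside $[t+n_t,t+2n_t)$. For $K$ large, $\mathbb P(\mathcal F_t^c)\le\kappa(1+t)^{-2}$.

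On $\mathcal F_t$, let $a$ be the start of the first such block, and set
$$\check x=A^{t-a}\Phi^uy_{[a,a+\ell)}+\tilde x^0(t).$$
We have
$$x^u(t)=A^{t-a}x^u(a)-\sum_{k=t}^{a-1}A^{t-k-1}w^u(k),$$
and the negative powers of $A$ decay exponentially on $E^u$. For $K$ large, this decay absorbs the polynomial in (10). So the $E^u$ component of the error has bounded conditional covariance. Lemma 8 controls the other component, and $b\le\kappa(1+\alpha(t))^M$ on $\mathcal F_t$.

Both $\mathcal F_t$ and $\check x$ are determined by the conditioning variables of $h_t$. Use the distribution $\omega$ on $\mathcal F_t$, and the uniform distribution elsewhere. By (9),
$$h_t\le\kappa\psi_t+\kappa(1+t)^{-2}.$$

**Step 4: the last times.** There remain $O(\log T)$ values of $t$, all above $T/2$ when $T$ is large. For these, use $\check x=\tilde x(t)$ and select the nearest mode as in Step 2.

Choose $\epsilon>0$ with $\beta^{\epsilon\log t}\le t^{1/8}$. By Lemma 8 and Chebyshev's inequality,
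$$\mathbb P(\varrho>t^{1/4})\le\mathbb P(\alpha(t)>\epsilon\log t)+\kappa t^{-1/4}.$$
Since $d\ge1$, Lemma 7 gives $\mathbb P(\|\Delta x(t)\|\le2t^{1/4})\le\kappa t^{-1/4}$ for every relevant $\Delta$. By (8), the error probability is at most $\kappa T^{-\epsilon'}$ for some $\epsilon'>0$. By Fano's inequality, these times contribute $o(1)$ in total. This proves (7). ∎

### C. Proof of Theorem 5

**Recovery of the modes.** If $g=1$ and $d\ge1$, Lemma 12 recovers the recent signatures, and these determine the modes.

Conversely, suppose that the latest mode can be recovered. Then so can the last $k$ modes, for each fixed $k$. The argument for Theorem 4(1) gives $p^-=1$, so $g=1$.

If $d=0$, then (6) is bounded away from zero for a suitable pair of modes. Given $(y(t),x(t))$, the mode $\sigma(t)$ is independent of the earlier readings. So $H(\sigma(t)\mid\mathcal Y_{t+1})$ is also bounded away from zero, and Fano's inequality rules out recovery.

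**Merging.** Assume $g=1$ and $d\ge1$. Let $\nu_t^L$ be the conditional law of $x(t)$ given only the modes and readings on $[t-L,t)$. It is Gaussian. Its covariance $P^L(t)\succeq P(t)$ is obtained by running the Riccati recursion from $\Sigma_{t-L}$.

We compare the two recursions using the sublinearity exploited in [1], [3]. Each Riccati map has the form $Q+h(X)$, where $h$ is monotone and $h((1+\delta)X)\preceq(1+\delta)h(X)$ for $\delta\geq0$. So if $P^L\preceq(1+\delta)P$ at one time, then at the next time
$$P^L\preceq(1+\delta)P-\delta Q. \tag{11}$$

Immediately after an occurrence of $\gamma$ inside the window, Lemma 8 bounds both covariances by $\kappa_0I$, for a fixed $\kappa_0$. Choose $\theta\in(0,1)$ with $Q\succeq\theta\kappa_0I$. After the first occurrence we may take $\delta=1/\theta$. By (11), $\delta$ need never increase, and each later occurrence multiplies it by $1-\theta$. Thus, at the end of the window, $\delta\to0$ in probability as $L\to\infty$, uniformly in $t\ge L$.

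Given the modes, the expected relative entropy of $\nu^{\rm ack}_t$ with respect to $\nu_t^L$ is
$$\tfrac12\log\frac{\det P^L(t)}{\det P(t)}\le\frac{M\delta}{2}.$$
By Pinsker's inequality,
$$\lim_{L\to\infty}\ \sup_{t\ge L}\ \mathbb E\|\nu_t^{\rm ack}-\nu_t^L\|_{TV}=0 .$$

For fixed $L$, recovering the last $L$ modes yields a $\mathcal Y_t$-measurable probability measure $\hat\nu_t$ that equals $\nu_t^L$ with probability tending to one. Since $\nu_t=\mathbb E[\nu_t^{\rm ack}\mid\mathcal Y_t]$, convexity gives
$$\mathbb E\|\nu_t-\nu_t^{\rm ack}\|_{TV}\le2\,\mathbb E\|\hat\nu_t-\nu_t^{\rm ack}\|_{TV}.$$
Let $t\to\infty$ and then $L\to\infty$.

Finally, it is shown in [1] that, for $Q\gg0$, stochastic boundedness from every initial condition implies that $P(t)$ converges in law to the unique invariant distribution $\mu^{\mathcal D}$. Lemma 8 supplies that hypothesis. ∎

## VII. Conclusions

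For invertible, non-stable systems with nondegenerate noise, joint detectability and an i.i.d. schedule, two computable invariants describe the value of acknowledgements. The number $g$ decides whether the state can be tracked without them. The index $d$ determines the order of growth of the information they carry. When $g=1$ and $d\ge1$, the invariant distribution found in [1] also describes the optimal anonymous filter, in the sense of Theorem 5.

Our estimators search over mode words, and we make no claim about their computational efficiency. Moment stability, singular dynamics and schedules with memory are not treated here.
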